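# Finite-Time Analysis of Regret Matching with Arbitrarily Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret-matching procedure of Hart and Mas-Colell is a basic decentralized rule for learning correlated equilibria. Each player leaves the current action with probability proportional to the regret for not having done so before. The rule takes one step of a Markov chain per round and never computes its stationary distribution. Its convergence therefore depends on how the other players react, and existing analyses hold their number fixed. We determine the convergence time for populations of arbitrary size. In every game with a bounded number of actions per player, the mean cubed regret after $T$ rounds is $\mathcal O(\log T/T)$ with high probability, with *no dependence on the number of players*. Hence all but a $\delta$ fraction of the players have regret at most $\varepsilon$ after $\tilde{\mathcal O}(\delta^{-1}\varepsilon^{-3})$ rounds. We prove a lower bound that matches this jointly in $\varepsilon$ and $\delta$, up to logarithms, using three actions per player. The upper bound comes from an entropy budget shared by the population. The lower bound uses some players as a write-once memory that stores compressed predictions of the others.

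## 1 Introduction

Correlated equilibria can be learned by players who know only their own payoffs (Foster and Vohra, 1997). The simplest rule that does so is *regret matching* (Hart and Mas-Colell, 2000). A player who has just used action $j$ switches to $k$ with probability proportional to the average gain from replacing $j$ by $k$ in the past. When everyone follows this rule, the empirical distribution of play converges almost surely to the set of correlated equilibria.

For a large population, convergence is meaningful only if it does not slow down as the population grows. This requirement is standard in evolutionary game theory (Kreindler and Young, 2013; Arieli and Young, 2016). We study it for regret matching in general games.

**Related works and motivations.** Procedures that sample from the stationary distribution of a regret-based Markov chain have average regret $\mathcal O(T^{-1/2})$ against arbitrary opponents (Hart and Mas-Colell, 2000, Theorem A; Blum and Mansour, 2007). The number of players is irrelevant to them. Regret matching has no such guarantee, because a player with small regret almost always repeats the last action and is easy to predict.

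The proof of Hart and Mas-Colell divides time into blocks. Within a block, it compares joint play with a process in which all transition matrices are frozen. The error of this comparison grows with the number of players. Cahn (2004) extended the argument to opponents who react slowly. Greenwald, Li and Schudy (2008) obtained the rate $\mathcal O(T^{-1/10})$ for a related rule that applies one power iteration to a mixed strategy. Recent work on unconditional regret matching, such as Anagnostides et al. (2025), concerns a different procedure.

For Nash equilibria, uncoupled dynamics need time exponential in the number of players (Hart and Mansour, 2010). This remains true for *weak* approximate equilibria, in which a small fraction of the players may be far from optimizing (Babichenko, Papadimitriou and Rubinstein, 2016; Babichenko and Rubinstein, 2017). For regret matching and correlated equilibria, we know of no earlier bound that is uniform in the number of players, even in the weak sense. The obstacle is that many slowly reacting players can react quickly as a group. This leads to the following question.

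*Does regret matching bring most players close to equilibrium in a time independent of the population size, and if so, what is that time?*

**Main contributions.** We answer both parts, up to logarithmic factors.

- For every game and every number $n$ of players, the regrets $R_T^i$ satisfy $\frac1n\sum_i(R_T^i)^3=\mathcal O(\log T/T)$ with high probability. No symmetry, sparsity or small-influence condition is needed.
- We construct games in which a fraction $\Omega(\min\{1,(T\varepsilon^3\log T)^{-1}\})$ of the players have regret above $\varepsilon$. Thus the worst-case time to reach an $(\varepsilon,\delta)$-weak correlated equilibrium is $\tilde\Theta(\delta^{-1}\varepsilon^{-3})$.
- As a consequence, the worst-case $\ell_p$ mean of the regrets is $\tilde\Theta(T^{-1/\max\{p,3\}})$, with a transition at $p=3$.

The key observation is that, under a suitable normalization, a regret update does not change the stationary weight of the action just played. The error from tracking a moving stationary distribution therefore telescopes, and no block or mixing argument is needed. Subadditivity of entropy then divides the remaining error among the players.

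**Discussion on techniques.** The normalization comes from the Markov chain tree theorem, which Chen and Peng (2020) used for the stability of swap-regret algorithms. Our entropy balance and Lemma 2 are discrete-time relatives of the entropy production of Hatano and Sasa (2001) and the speed limits of Shiraishi, Funo and Saito (2018). We obtain tail bounds by conditioning, as in Marton (1986). The lower bound borrows from write-once memory codes (Rivest and Shamir, 1982), coding with side information (Gel'fand and Pinsker, 1980), and the majority code with shared randomness (Ambainis et al., 2008).

## 2 Preliminary

This section defines the regrets and the equilibrium notion. Logarithms are natural, $x^+=\max\{x,0\}$ is applied entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

### 2.1 Repeated games

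Player $i\in[n]$ has a finite action set $\mathcal A^i$. In round $t$, the players choose a profile $a_t=(a_t^i,a_t^{-i})$, and player $i$ receives $u_t^i(a_t)$. The functions $u_t^i$ are fixed in advance. We speak of a *repeated game* if they do not depend on $t$, and of a *time-varying game* in general.

For actions $j\ne k$ of player $i$, define

$$
X_t^i(j,k):=\sum_{s\le t}\mathbf 1\{a_s^i=j\}\big(u_s^i(k,a_s^{-i})-u_s^i(a_s)\big),
\qquad
R_t^i:=\frac1t\max_{j\ne k}X_t^i(j,k)^+ .
$$

We call $R_t^i$ the *regret* of player $i$.

### 2.2 Weak correlated equilibrium

In a repeated game, a distribution $\pi$ over profiles is an *$(\varepsilon,\delta)$-weak correlated equilibrium* if all but at most $\delta n$ players $i$ satisfy

$$
\mathbb E_{a\sim\pi}\big[\mathbf 1\{a^i=j\}\big(u^i(k,a^{-i})-u^i(a)\big)\big]\le\varepsilon
\quad\text{for all } j,k.
$$

For $\delta<1/n$, this is the usual correlated $\varepsilon$-equilibrium. Let

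$$
F_T(\varepsilon):=\frac1n\,\#\{i:R_T^i>\varepsilon\}.
$$

The empirical distribution of $a_1,\dots,a_T$ is an $(\varepsilon,\delta)$-weak correlated equilibrium exactly when $F_T(\varepsilon)\le\delta$.

## 3 Algorithm

We analyze the procedure of Hart and Mas-Colell (2000) without modification.

> **Algorithm 1: Regret matching**
>
> **Initialize:** inertia parameter $\mu$ and an arbitrary, possibly random, profile $a_1$.
>
> **For** $t=1,2,\dots$, each player $i$ does the following in parallel.
>
> 1. **Regret update:** observe $u_t^i(\cdot,a_t^{-i})$ and compute $X_t^i$.
> 2. **Transition probabilities:** set $P_t^i(j,k)=X_t^i(j,k)^+/(\mu t)$ for $k\ne j$, and $P_t^i(j,j)=1-\sum_{k\ne j}P_t^i(j,k)$.
> 3. **Action update:** draw $a_{t+1}^i\sim P_t^i(a_t^i,\cdot)$.

**Remarks on the updates.** The draws of different players are independent given the history. The regret update in round $t$ changes only row $a_t^i$ of the matrix $X^i$. Our analysis uses both facts.

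## 4 Main results

We state the assumptions, give the upper and lower bounds, and then outline the proofs.

### 4.1 Assumptions

**Assumption 1 (bounded game).** All payoffs lie in $[0,1]$, and $2\le|\mathcal A^i|\le m$ for every $i$.

**Assumption 2 (inertia).** We have $\mu>m-1$, so that $\gamma:=1-(m-1)/\mu>0$.

These are the conditions of Hart and Mas-Colell after rescaling payoffs. They ensure that $P_t^i(j,j)\ge\gamma$. The chains $P_t^i$ may be reducible.

### 4.2 Upper bound for Algorithm 1

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold in a time-varying game with any number $n$ of players. For every $T\ge2$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\frac1n\sum_{i=1}^n(R_T^i)^3\le\frac{C\mu\sqrt m}{\gamma^2}\cdot\frac{m^2\log(T/\gamma)+x}{T}.
\tag{1}
$$

*The expectation of the left side is at most the right side with $x=0$.*

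The proof is in Appendix C.1. For fixed $m$ and $\mu$, Markov's inequality over the players gives $F_T(\varepsilon)=\mathcal O((\log T+x)/(T\varepsilon^3))$. Keeping a single term of the sum gives $\max_iR_T^i=\tilde{\mathcal O}((n/T)^{1/3})$.

**Consequence for welfare.** Let $\mathcal W(a)=\frac1n\sum_iu^i(a)$. Suppose the game is smooth in the sense of Roughgarden (2015): for some $a_*$ and $\lambda_1,\lambda_2\ge0$, every profile $a$ satisfies $\frac1n\sum_iu^i(a_*^i,a^{-i})\ge\lambda_1\max\mathcal W-\lambda_2\mathcal W(a)$. Player $i$'s average gain from always playing $a_*^i$ is at most $mR_T^i$. Therefore (1) gives

$$
\frac1T\sum_{t\le T}\mathcal W(a_t)\ge\frac{\lambda_1}{1+\lambda_2}\max\mathcal W-\tilde{\mathcal O}(T^{-1/3}),
$$

uniformly in $n$.

### 4.3 Lower bound for Algorithm 1

**Theorem 2.** *For every $\mu>2$ there are constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $0<\varepsilon\le2^{-14}$ and $n\ge T^5$. There is an $n$-player repeated game satisfying Assumption 1 with $m=3$, and an initial profile, such that with probability at least $1-1/T$,*

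$$
F_T(\varepsilon)\ge c\,\min\Big\{1,\frac1{T\varepsilon^3\log T}\Big\}.
$$

The proof is in Appendix C.2. The game depends on $T$ and $\varepsilon$, but it is the same in every round.

Let $T^*(\varepsilon,\delta)$ be the least integer such that $\mathbb P(F_T(\varepsilon)\le\delta)\ge1/2$ for all $T\ge T^*(\varepsilon,\delta)$, all $n$, all repeated games satisfying Assumption 1, and all initial profiles.

**Corollary 1.** *Fix $m\ge3$ and $\mu>m-1$. There are constants $c',C'>0$ such that, for all sufficiently small $\varepsilon$ and $\delta$,*

$$
\frac{c'}{\delta\varepsilon^3\log\frac1{\delta\varepsilon}}
\le T^*(\varepsilon,\delta)\le
\frac{C'\log\frac1{\delta\varepsilon}}{\delta\varepsilon^3}.
$$

*Moreover, for each fixed $p\in[1,\infty)$, with the supremum taken over the same instances,*

$$
\sup\ \mathbb E\Big[\Big(\frac1n\sum_i(R_T^i)^p\Big)^{1/p}\Big]=\tilde\Theta\big(T^{-1/\max\{p,3\}}\big).
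$$

### 4.4 Proof sketch

**Upper bound.** Fix $T\ge2$. We first round the regrets so that their entropy is small. The rounding is used only in the analysis. Set

$$
\eta:=\gamma/T,\qquad q:=\lceil T^2/\gamma\rceil,\qquad \hat u_t^i:=\lfloor qu_t^i\rfloor/q .
$$

Define $Z_t^i$ like $X_t^i$, along the same play, with $\hat u$ in place of $u$. Write $Z_t=(Z_t^i)_{i\in[n]}$. For $j\ne k$, let

$$
w_t^i(j,k):=Z_t^i(j,k)^++\eta,\qquad \hat P_t^i(j,k):=\frac{w_t^i(j,k)}{\mu t},
$$

and choose the diagonal of $\hat P_t^i$ so that its rows sum to one. Define the *tree weights*

$$
\rho_t^i(j):=\sum_{\mathcal T}\ \prod_{(k,l)\in\mathcal T}w_t^i(k,l),
$$

where $\mathcal T$ ranges over the spanning trees on $\mathcal A^i$ with all edges directed toward the root $j$.

**Lemma 1 (invariance of the tree weight).** *For every $i$ and $t\le T$:*

1. *$\hat P_t^i$ is a stochastic matrix with diagonal entries at least $\gamma/2$, and $P_t^i\le e^{4/T}\hat P_t^i$ entrywise.*
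2. *$\rho_t^i\hat P_t^i=\rho_t^i$, and $\eta^{m-1}\le\rho_t^i(j)\le(2mT)^{m-1}$.*
3. *If $t<T$, then $\rho_{t+1}^i(a_{t+1}^i)=\rho_t^i(a_{t+1}^i)$.*

Next we measure how far a transition is from being stationary. Let $P$ be a stochastic matrix with positive entries and a positive stationary vector $\rho$. Its time reversal is the stochastic matrix $P^*(k,j):=\rho(j)P(j,k)/\rho(k)$. For a law $\nu$ on pairs $(j,k)$, with first marginal $p$ and second marginal $p'$, define

$$
\nu^{\rightarrow}(j,k):=p(j)P(j,k),\qquad
\nu^{\leftarrow}(j,k):=p'(k)P^*(k,j),
$$

$$
\kappa(\nu,P):=\mathrm{KL}(\nu\|\nu^{\rightarrow})+\mathrm{KL}(\nu\|\nu^{\leftarrow}).
$$

**Lemma 2 (error of stationarity).** *If $\theta\le P(j,j)$ and $1-P(j,j)\le\alpha\le1$ for all $j$, with $\theta>0$, then*

$$
\|p'P-p'\|_1\le\frac6\theta\sqrt{\alpha\,\kappa(\nu,P)} .
$$

Let $E$ be any event of positive probability determined by $a_1,\dots,a_T$, and put

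$$
\mathbb Q:=\mathbb P(\cdot\mid E),\qquad x_E:=\log\frac1{\mathbb P(E)},\qquad \Gamma:=m^2\log(T/\gamma)+x_E .
$$

Let $\nu_t^i$ be the conditional law under $\mathbb Q$ of $(a_t^i,a_{t+1}^i)$ given

$$
W_t^i:=(Z_t,a_{t+1}^{-i}),
$$

and set $\kappa_t^i:=\kappa(\nu_t^i,\hat P_t^i)$. We condition on the other players' *next* actions. These determine player $i$'s next payoff vector, and they allow the errors to be added over players.

**Lemma 3 (entropy budget).** *For an absolute constant $C_1$,*

$$
\sum_{i=1}^n\sum_{t<T}\mathbb E_{\mathbb Q}[\kappa_t^i]\le C_1n\Gamma .
$$

The first-order drift of the Lyapunov function $\sum_i\|(Z_t^i)^+\|^3$ is controlled by the errors in Lemma 2. Summing with Lemma 3 proves Theorem 1.

**Lower bound.** A player with regret of order $\varepsilon$ keeps the same action for about $1/\varepsilon$ rounds. To sustain that regret, it suffices to predict the action with advantage of order $\varepsilon$. One majority bit gives this advantage against about $\varepsilon^{-2}$ players at once. Thus about $\varepsilon T$ bits suffice over the whole horizon. We show that $\mathcal O(\varepsilon T\log T)$ further regret-matching players can record these bits in their actions. The ratio of the two group sizes is of order $1/(T\varepsilon^3\log T)$.

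## 5 Conclusion and future direction

Regret matching reaches an $(\varepsilon,\delta)$-weak correlated equilibrium within $\tilde{\mathcal O}(\delta^{-1}\varepsilon^{-3})$ rounds for any number of players. This is optimal up to logarithms once three actions are allowed. Our two bounds differ by a squared logarithm, and we have not optimized the dependence on $m$. The lower bound uses a large population, so it does not settle the joint dependence on $n$ and $\varepsilon$ for the single worst player. Whether two actions suffice for the full lower bound is also left open.

## Appendix A. Auxiliary lemmas

**Lemma 4 (Markov chain tree theorem; Anantharam and Tsoucas, 1989).** *Let $P$ be a finite irreducible stochastic matrix. For each $j$, sum $\prod_{(k,l)\in\mathcal T}P(k,l)$ over the spanning trees $\mathcal T$ directed toward $j$. The resulting vector is proportional to the stationary distribution of $P$.*

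**Lemma 5 (cubic potential).** *For all vectors $v$ and $r$,*

$$
\|(v+r)^+\|^3\le\|v^+\|^3+3\|v^+\|\langle v^+,r\rangle+3\|v^+\|\|r\|^2+\|r\|^3 .
$$

*Proof.* We have $\|(v+r)^+\|\le\|v^++r\|$. The Hessian of $y\mapsto\|y\|^3$ has operator norm at most $6\|y\|$. The Taylor remainder at $v^+$ is therefore at most $\int_0^16(1-s)(\|v^+\|+s\|r\|)\|r\|^2\,ds=3\|v^+\|\|r\|^2+\|r\|^3$. ∎

We also use four standard inequalities.

**Lemma 6.**

1. *(Hellinger) Probability vectors satisfy $\|\sqrt\nu-\sqrt{\nu'}\|^2\le\mathrm{KL}(\nu\|\nu')$.*
2. *(Khintchine) A sum $Y$ of $d$ independent uniform signs satisfies $\sqrt{d/3}\le\mathbb E|Y|\le\sqrt d$.*
3. *(Paley–Zygmund) If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\mathbb P(Y>\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.*
4. *(Chernoff) A binomial variable with mean $\lambda$ lies in $[\lambda/2,2\lambda]$ with probability at least $1-2e^{-\lambda/8}$.*

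## Appendix B. Supporting lemmas

### B.1 Invariance of the tree weight

*Proof of Lemma 1.* We drop the index $i$. Rounding changes each regret increment by at most $1/q$, so $|Z_t-X_t|\le T/q\le\eta$ entrywise. Hence

$$
X_t^+\le w_t\le X_t^++2\eta,\qquad \eta\le w_t\le t+\eta .
$$

The off-diagonal mass in a row of $\hat P_t$ is at most $(1-\gamma)(1+\eta)\le1-\gamma/2$. Off the diagonal, $P_t\le\hat P_t$. On the diagonal,

$$
P_t(j,j)-\hat P_t(j,j)\le2\eta\le\frac4T\hat P_t(j,j).
$$

This proves part 1.

All spanning trees have the same number of edges, so Lemma 4 shows that $\rho_t$ is stationary. There are between $1$ and $m^{m-1}$ trees with a given root, and all edge weights lie in $[\eta,2T]$. This proves part 2.

A tree directed toward $j$ has no edge leaving $j$. Thus $\rho_t(j)$ does not depend on row $j$ of $Z_t$. Since $Z_{t+1}$ and $Z_t$ differ only in row $a_{t+1}$, part 3 follows. ∎

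### B.2 Error of stationarity

*Proof of Lemma 2.* Write $\kappa=\kappa(\nu,P)$. Lemma 6(1) and the triangle inequality give $\|\sqrt{\nu^\rightarrow}-\sqrt{\nu^\leftarrow}\|^2\le2\kappa$. Since $P^*(k,k)=P(k,k)$, each of these two laws has off-diagonal mass at most $\alpha$. By Cauchy–Schwarz,

$$
\sum_{j\ne k}|\nu^\rightarrow(j,k)-\nu^\leftarrow(j,k)|\le\sqrt{8\alpha\kappa},
\qquad
\|\nu^\rightarrow-\nu^\leftarrow\|_1\le\sqrt{8\kappa}.
$$

On the diagonal, $\nu^\rightarrow(j,j)-\nu^\leftarrow(j,j)=P(j,j)(p(j)-p'(j))$. Hence $\|p-p'\|_1\le\sqrt{8\kappa}/\theta$.

For each $k$ we have $\sum_{j:j\ne k}\nu^\leftarrow(j,k)=p'(k)(1-P(k,k))$, and therefore

$$
(p'P-p')(k)=\sum_{j:j\ne k}\big(\nu^\rightarrow(j,k)-\nu^\leftarrow(j,k)\big)+\sum_{j:j\ne k}\big(p'(j)-p(j)\big)P(j,k).
$$

Summing absolute values over $k$ gives

$$
\|p'P-p'\|_1\le\sqrt{8\alpha\kappa}+\frac{\alpha\sqrt{8\kappa}}\theta\le\frac6\theta\sqrt{\alpha\kappa}.\qquad∎
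$$

### B.3 Entropy budget

*Proof of Lemma 3.* All expectations and entropies are under $\mathbb Q$. Define

$$
c_t^i:=\mathbb E\big[-\log\hat P_t^i(a_t^i,a_{t+1}^i)\big].
$$

By Lemma 1(1), $c_t^i\le\mathbb E[-\log P_t^i(a_t^i,a_{t+1}^i)]+4/T$. Also $\mathrm{KL}(\mathbb Q\|\mathbb P)=x_E$, and under $\mathbb P$ the players move independently given the history. The chain rule for relative entropy yields

$$
\sum_{t<T}\Big(\sum_ic_t^i-H(a_{t+1}\mid a_{1:t})\Big)\le x_E+4n.
\tag{2}
$$

Now fix $i$. Apply the chain rule with player $i$ revealed last in every round, and discard the other terms, which are nonnegative. This gives

$$
\sum_{t<T}\Big(c_t^i-H(a_{t+1}^i\mid a_{1:t},a_{t+1}^{-i})\Big)\le x_E+4.
\tag{3}
$$

*Forward terms.* The first divergence in $\kappa_t^i$ has expectation

$$
f_t^i=c_t^i-H(a_{t+1}^i\mid a_t^i,W_t^i).
$$

The pair $(a_t^i,W_t^i)$ is a function of $(a_{1:t},a_{t+1}^{-i})$. Thus (3) implies

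$$
\sum_i\sum_{t<T}f_t^i\le n(x_E+4).
\tag{4}
$$

*Backward terms.* Let $g_t^i:=\mathbb E\log\rho_t^i(a_t^i)$. By the definition of the time reversal and Lemma 1(3),

$$
\mathbb E\big[-\log(\hat P_t^i)^*(a_{t+1}^i,a_t^i)\big]=c_t^i+g_{t+1}^i-g_t^i .
$$

For every $i$, the pair $(a_{t+1}^i,W_t^i)$ carries the same information as $(a_{t+1},Z_t)$. So the second divergence in $\kappa_t^i$ has expectation

$$
b_t^i=c_t^i+g_{t+1}^i-g_t^i-H(a_t^i\mid a_{t+1},Z_t).
$$

Let $h_t:=H(a_t,Z_t)$. The increment $Z_{t+1}-Z_t$ is a deterministic function of $a_{t+1}$, so $H(a_{t+1},Z_t)=h_{t+1}$. Subadditivity and the chain rule give

$$
\begin{aligned}
\sum_iH(a_t^i\mid a_{t+1},Z_t)
&\ge H(a_t\mid a_{t+1},Z_t)\\
&=h_t+H(a_{t+1}\mid a_t,Z_t)-h_{t+1}\\
&\ge h_t-h_{t+1}+H(a_{t+1}\mid a_{1:t}).
\end{aligned}
$$

Summing over $t$ and using (2), we obtain

$$
\sum_i\sum_{t<T}b_t^i\le x_E+4n+h_T+\sum_i(g_T^i-g_1^i).
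\tag{5}
$$

Every entry of $Z_T$ is a multiple of $1/q$ in $[-T,T]$, so $h_T\le n\log m+nm^2\log(2qT+1)$. Lemma 1(2) gives $g_T^i-g_1^i\le m\log(2mT/\eta)$. Both contributions to (5) are at most an absolute constant times $nm^2\log(T/\gamma)$. Adding (4) and (5) completes the proof. ∎

### B.4 Regret of a predicted player

The rest of this appendix serves the lower bound. Fix $\mu>2$, and let $T$ be sufficiently large in terms of $\mu$. Fix an integer $\Delta$ with

$$
1\le\Delta\le2^{-6}T^{1/3}.
\tag{6}
$$

Set $B:=\lfloor T/(4\Delta)\rfloor$, so that $T/5\le B\Delta\le T/4$. For $0\le b<B$, block $b$ consists of the $2\Delta$ rounds starting at $t_b:=\lceil T/2\rceil+2\Delta b$. Its last $\Delta$ rounds are its *read rounds*. All blocks end by round $T$, and $\mu t\ge T$ within them.

A *target* is a player with actions $\pm1$. In the read rounds of block $b$, action $\sigma$ pays $\mathbf 1\{\sigma\ne y_b\}$, where $y_b\in\{\pm1\}$ is a prediction. In all other rounds, both actions pay zero.

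Let $(\mathcal G_b)$ be a filtration such that $\mathcal G_b$ contains the play through round $t_b$ and the earlier predictions. Assume that the target's random draws after round $t_b$ are independent of $(\mathcal G_b,y_b)$. The predictions have *advantage* $\beta$ if, given $\mathcal G_b$, the prediction $y_b$ equals the target's action in round $t_b$ with probability $(1+\beta)/2$.

**Lemma 7.** *Let $R_T$ be the regret of a target facing predictions with advantage $\beta$.*

1. *If $2^{-8}\le\beta\Delta\le2^{-7}$, then $\mathbb P(R_T>2^{-14}/\Delta)\ge1/12800$.*
2. *If $\beta=0$ and $\Delta=\lfloor2^{-6}T^{1/3}\rfloor$, then $\mathbb P(R_T>2^{-8}T^{-1/3})\ge1/512$.*

*Proof.* Write $X_t(\sigma):=X_t(\sigma,-\sigma)$. Let $N_b(\sigma)$ count the read rounds of block $b$ in which the target plays $\sigma$. This block changes $X(\sigma)$ by

$$
I_b(\sigma)=\sigma y_bN_b(\sigma).
$$

Let $a$ be the action in round $t_b$, and let $\mathbb E^\pm$ denote expectation given $\mathcal G_b$ and $y_b=\pm a$. Couple the two conditional paths through the block. While they agree, their regrets differ by at most $2\Delta$, so their switching probabilities differ by at most $2\Delta/T$. They can separate only after a read round. Thus they separate with probability at most $2\Delta^2/T$, and

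$$
|\mathbb E^+N_b(\sigma)-\mathbb E^-N_b(\sigma)|\le2\Delta^3/T.
$$

Averaging over $y_b$ gives

$$
\big|\mathbb E[I_b(\sigma)\mid\mathcal G_b]-\sigma a\beta\,\mathbb E^+N_b(\sigma)\big|\le\Delta^3/T\le2^{-18}.
\tag{7}
$$

Since $|I_b(\sigma)|\le\Delta$, the martingale part of any partial sum of the $I_b(\sigma)$ has $L^2$ norm at most $\Delta\sqrt B$.

*Part 1.* By (7), the predictable part of such a sum is at most $2\beta\Delta B\le\beta T/2$ in absolute value. By (6), $\Delta\le\sqrt{\Delta T}\le\beta T$, so $\Delta\sqrt B\le\beta T/2$. Allowing for an unfinished block, we get

$$
\|X_t(\sigma)\|_{L^2}\le2\beta T\qquad\text{for all }t\le T.
\tag{8}
$$

The unconditional probability of a switch is therefore at most $4\beta$ in each round of a block. Over the whole block it is at most $8\beta\Delta\le1/16$. Since $\mathbb P(y_b=a\mid\mathcal G_b)\ge1/2$, the probability of a switch given $\mathcal G_b$ and $y_b=a$ has mean at most $1/8$.

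Without a switch, $N_b(a)-N_b(-a)=\Delta$, and this difference is always at least $-\Delta$. Summing (7) over $\sigma$ yields

$$
\mathbb E[I_b(1)+I_b(-1)]\ge\tfrac34\beta\Delta-2^{-17}\ge\tfrac12\beta\Delta .
$$

As $TR_T\ge(X_T(1)+X_T(-1))/2$, we obtain $\mathbb ER_T\ge\beta/20$. By (8), $\mathbb ER_T^2\le8\beta^2$. Lemma 6(3) gives $\mathbb P(R_T>\beta/40)\ge1/12800$. Finally, $\beta/40\ge2^{-14}/\Delta$.

*Part 2.* Now the $y_b$ are independent uniform signs. By (7), the predictable part of $X_T(\sigma)$ is at most $\Delta^2/4$ in absolute value. By (6), $\Delta\le\sqrt B/200$. Hence $\|X_T(\sigma)\|_{L^2}\le2\Delta\sqrt B$, and $\mathbb E(TR_T)^2\le8\Delta^2B$.

We also have $X_T(1)-X_T(-1)=\Delta\sum_by_b$. The identity $\max\{x,x'\}=(x+x'+|x-x'|)/2$ and Lemma 6(2) give

$$
\mathbb E[TR_T]\ge\tfrac12\big(\Delta\sqrt{B/3}-\Delta^2/2\big)\ge\Delta\sqrt B/4 .
$$

By Lemma 6(3), $R_T>\Delta\sqrt B/(8T)$ with probability at least $1/512$. This threshold is at least $2^{-8}T^{-1/3}$, because $B\Delta\ge T/5$ and $\Delta\ge2^{-7}T^{1/3}$. ∎

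### B.5 Memory built from regret-matching players

Payoffs may depend on the current profile but not on earlier ones. The predictions must therefore be stored in the actions of other players.

**Lemma 8.** *Under (6), there is a time-varying game with at most three actions per player and at most $2\cdot10^5\mu^2T\log T/\Delta$ players, together with an initial profile, such that*

$$
\mathbb E\,\#\{i:R_T^i>2^{-14}/\Delta\}\ge\Delta^2 .
$$

*Proof.* We construct a random game and fix its randomness at the end. There are $d:=2^{14}\Delta^2+1$ targets. There is also a set $\mathcal M$ of $\lceil10^5\mu^2T\log T/\Delta\rceil$ *cells*, which are players with actions $\{0,1,2\}$. By (6), $d\le T/\Delta$, so the bound on the number of players holds. Every player starts at action $1$. For a profile $a$, let $S(a)$ be the set of cells playing $1$.

**Step 1: the code.** For each block $b$, draw uniform signs $\xi_{b,1},\dots,\xi_{b,d}$ and uniform subsets $U_{b,1},U_{b,2},\dots$ of $\mathcal M$, all independently. Define the majority bit

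$$
M_b(a):=\operatorname{sign}\Big(\sum_{\text{targets }l}\xi_{b,l}\,a^l\Big),
$$

which is nonzero because $d$ is odd. For $S\subseteq\mathcal M$ and $M\in\{\pm1\}$, let

$$
\operatorname{enc}_b(S,M):=\min\{\ell:(-1)^\ell=M,\ S\subseteq U_{b,\ell}\},
\qquad
\operatorname{dec}_b(S):=\min\{\ell:S\subseteq U_{b,\ell}\}.
$$

Almost surely, all these minima exist.

**Step 2: the payoffs.** In a read round of block $b$, target $l$ faces the prediction $\xi_{b,l}(-1)^{\operatorname{dec}_b(S(a))}$. With $s:=\lfloor T/8\rfloor$, cell $i$ has the following payoffs.

| Rounds | Action $0$ | Action $1$ | Action $2$ |
|---|---|---|---|
| $1\le t\le s$ | $0$ | $1$ | $1$ |
| $t=s+1$ | $0$ | $0$ | $1/4$ |
| $s+2\le t\le2s$ | $0$ | $0$ | $0$ |
| $t>2s$ | $1/2$ | $1/2+\varphi_t^i(a^{-i})$ | $0$ |

Writing $S^{-i}:=S(a)\setminus\{i\}$, we set

$$
\varphi_t^i(a^{-i}):=
\begin{cases}
\frac14\mathbf 1\{i\in U_{b,\operatorname{enc}_b(S^{-i},M_b(a))}\},&t=t_b,\\[2pt]
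-\frac14\mathbf 1\{i\in U_{b,\operatorname{dec}_b(S^{-i})}\},&t=t_b+\Delta,\\[2pt]
0,&\text{otherwise.}
\end{cases}
$$

All payoffs lie in $[0,1]$. For a cell playing $0$, we have $S^{-i}=S(a)$.

**Step 3: action $1$ is absorbing after round $2s$.** The first $s$ rounds give each cell $X(1,0)=-s$. This entry can later increase only in the rounds $t_b+\Delta$, by a total of at most $B/4\le s$. So it is never positive.

The entry $X(1,2)$ never exceeds $1/4$. Each round $t>2s$ spent at action $1$ lowers it by at least $1/4$ before the next draw. Thus a cell that plays $1$ in a round $t>2s$ stays there.

No cell plays $0$ by round $2s$, so $X(0,2)$ is never positive. A cell at $0$ can therefore move only to $1$.

**Step 4: many cells start the blocks at $0$.** Until round $t_0$, the cells evolve independently. After each of the rounds $s+1,\dots,2s$, a cell at $1$ moves to $2$ with probability at least $1/(8\mu s)$. It then stays at $2$ through round $2s+1$. Hence it plays $2$ in that round with probability at least $1/(16\mu)$.

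While it remains at $2$, and before round $t_0$, we have $X_t(2,0)=X_t(2,1)=(t-2s)/2$. Its two exits are equally likely. Its exit probability is at least $1/(3\mu)$ after each of the rounds $3s,\dots,4s-1$, and $4s\le t_0$.

A union bound and a Chernoff bound now show that, with probability at least $1-T^{-4}$, no cell plays $2$ in round $t_0$ and at least $|\mathcal M|/(64\mu)$ cells play $0$. Each cell at $0$ enters that round with $X(0,1)=0$. Call this event *successful preparation*.

**Step 5: each bit is stored correctly.** Suppose that in round $t_b$:

- no cell plays $2$;
- the number $n_b$ of cells playing $0$ is at least $|\mathcal M|/(128\mu)$;
- each of these cells enters the round with $X(0,1)=0$.

Condition on the play through round $t_b$ and on the signs. The list $(U_{b,\ell})_\ell$ is independent of this information, since no earlier payoff involves it. Put

$$
S:=S(a_{t_b}),\qquad \ell_b:=\operatorname{enc}_b(S,M_b(a_{t_b})),\qquad U:=U_{b,\ell_b}.
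$$

Then $U$ is a uniform superset of $S$, and $\mathbb E\ell_b\le2^{|S|+1}$.

After each of the rounds $t_b,\dots,t_b+\Delta-1$, a cell $i$ still at $0$ has $X(0,1)=\frac14\mathbf 1\{i\in U\}$. Let $J$ be the set of cells that move to $1$ in these $\Delta$ draws. Then $J\subseteq U$, and $|J|$ is binomial with parameters $n_b$ and

$$
\pi_b=\frac12\Big(1-\prod_{t=t_b}^{t_b+\Delta-1}\Big(1-\frac1{4\mu t}\Big)\Big)\in\Big[\frac{\Delta}{16\mu T},\frac{\Delta}{4\mu T}\Big].
$$

We have $n_b\pi_b\ge48\log T$. By Lemma 6(4), except with probability $2T^{-6}$,

$$
24\log T\le|J|\le2n_b\pi_b .
\tag{9}
$$

Since $S\cup J\subseteq U$, the decoder returns $\ell_b$ unless an earlier set contains $S\cup J$. Earlier sets of the same parity as $\ell_b$ do not contain $S$. Sets of the opposite parity are independent of $(\ell_b,J)$. A union bound gives

$$
\mathbb P\big(\operatorname{dec}_b(S\cup J)\ne\ell_b,\ |J|\ge24\log T\big)
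\le\mathbb E[\ell_b]\,2^{-|S|-24\log T}\le T^{-6}.
$$

Suppose that (9) holds and decoding is correct. Round $t_b+\Delta$ then resets $X(0,1)$ to exactly zero for every cell still at $0$. The cells keep their actions through round $t_b+2\Delta$. In every read round of the block, target $l$ therefore faces the prediction

$$
y_{b,l}=\xi_{b,l}M_b(a_{t_b}).
\tag{10}
$$

Since $\sum_b2\pi_b\le1/2$, the upper bound in (9) leaves at least half of the cells that were at $0$ in round $t_0$. So the three conditions hold again for the next block. By induction, with probability at least $1-T^{-3}$, preparation succeeds and (10) holds in every block.

**Step 6: the targets have large regret.** Consider an ideal process of the targets alone, in which the predictions are always given by (10). Couple it to the real process by using the same signs and random draws. By Step 5, the two agree with probability at least $1-T^{-3}$.

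In the ideal process, condition on the play through round $t_b$ and the signs of earlier blocks. The variables $\zeta_l:=\xi_{b,l}a_{t_b}^l$ are independent uniform signs, and $y_{b,l}a_{t_b}^l=\zeta_l\operatorname{sign}(\sum_{l'}\zeta_{l'})$. By symmetry, every target faces predictions with advantage

$$
\beta=\frac1d\,\mathbb E\Big|\sum_l\zeta_l\Big|\in\big[(3d)^{-1/2},d^{-1/2}\big].
$$

Thus $2^{-8}\le\beta\Delta\le2^{-7}$. By Lemma 7(1), each real target has regret above $2^{-14}/\Delta$ with probability at least $1/12800-T^{-3}\ge2^{-14}$.

The expected number of such targets is at least $2^{-14}d\ge\Delta^2$. Some realization of the signs and lists attains this bound, and we fix it. ∎

### B.6 Removing the dependence on time

**Lemma 9 (clock).** *There is a repeated game with at most $T\lceil3\mu T\log T\rceil$ two-action players, an initial profile, and a function $\tau$ from profiles to $[T]$, such that $\tau(a_t)=t$ for all $t\le T$ with probability at least $1-T^{-2}$.*

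*Proof.* Take groups $G_1,\dots,G_{T-1}$ of $\lceil3\mu T\log T\rceil$ players each. All players start at action $0$, which always pays zero. Action $1$ pays one to a member of $G_t$ if $t=1$ or some member of $G_{t-1}$ plays $1$. Otherwise it pays zero. Since action $1$ is never worse than action $0$, it is absorbing. Let $\tau(a)$ be one plus the number of groups containing a player at $1$.

Suppose that the clock is correct through round $t<T$. After that round, members of $G_t$ have cumulative regret one, and later groups have regret zero. Each member of $G_t$ switches with probability $1/(\mu t)$. The probability that none switches is at most $T^{-3}$. A union bound over $t$ completes the proof. ∎

## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

Fix an event $E$ as in Section 4.4, and take expectations under $\mathbb Q$. Define

$$
z_t^i:=\|(Z_t^i)^+\|,\qquad \bar z_t^i:=z_t^i+\sqrt m,\qquad
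\Psi:=\max_{t\le T}\frac1n\sum_i\mathbb E(\bar z_t^i)^3 .
$$

Fix $i$ and $t<T$. Let $r:=Z_{t+1}^i-Z_t^i$ and $v:=\hat u_{t+1}^i(\cdot,a_{t+1}^{-i})$. Then $\|r\|^2\le m$. With $j=a_{t+1}^i$,

$$
\langle(Z_t^i)^+,r\rangle=\sum_{k\ne j}\big(w_t^i(j,k)-\eta\big)\big(v(k)-v(j)\big)
\le\mu t\,(\hat P_t^iv-v)(j)+m .
$$

The quantities $v$, $z_t^i$ and $\hat P_t^i$ are functions of $W_t^i$. Given $W_t^i$, the law of $a_{t+1}^i$ is the second marginal $p'$ of $\nu_t^i$. Since $v$ takes values in $[0,1]$,

$$
\mathbb E\big[\langle(Z_t^i)^+,r\rangle\mid W_t^i\big]\le\frac{\mu t}2\|p'\hat P_t^i-p'\|_1+m .
$$

The largest off-diagonal row sum of $\hat P_t^i$ is at most $\sqrt m\,\bar z_t^i/(\mu t)$. Lemma 2 with $\theta=\gamma/2$ therefore gives

$$
\mathbb E\big[\langle(Z_t^i)^+,r\rangle\mid W_t^i\big]\le\frac6\gamma\sqrt{\mu T\sqrt m\,\bar z_t^i\kappa_t^i}+m .
$$

Substituting into Lemma 5, we get

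$$
\mathbb E(z_{t+1}^i)^3\le\mathbb E(z_t^i)^3
+\frac{18}\gamma\sqrt{\mu T\sqrt m}\;\mathbb E\sqrt{(\bar z_t^i)^3\kappa_t^i}
+6m\,\mathbb E\bar z_t^i .
\tag{11}
$$

By Cauchy–Schwarz and Lemma 3,

$$
\frac1n\sum_i\sum_{t<T}\mathbb E\sqrt{(\bar z_t^i)^3\kappa_t^i}\le\sqrt{T\Psi}\,\sqrt{C_1\Gamma}.
$$

Jensen's inequality gives $\frac1n\sum_i\mathbb E\bar z_t^i\le\Psi^{1/3}$. Also $z_1^i\le\sqrt m$ and $(\bar z_t^i)^3\le4(z_t^i)^3+4m^{3/2}$. Averaging (11) over $i$ and summing up to the round that attains $\Psi$ yields

$$
\Psi\le8m^{3/2}+\frac{72T}\gamma\sqrt{C_1\mu\sqrt m\,\Gamma\,\Psi}+24mT\,\Psi^{1/3}.
$$

One of the three terms on the right is at least $\Psi/3$. Hence, for absolute constants $C_2$ and $C$,

$$
\Psi\le C_2\Big(m^{3/2}+\frac{\mu\sqrt m\,T^2\Gamma}{\gamma^2}+(mT)^{3/2}\Big)\le\frac{C\mu\sqrt m\,T^2\Gamma}{\gamma^2},
$$

where the last step uses $\Gamma\ge m^2\log2$ and $\mu>1$. Since $TR_T^i\le z_T^i+\eta\le\bar z_T^i$, we have proved

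$$
\mathbb E_{\mathbb P}\Big[\frac1n\sum_i(R_T^i)^3\,\Big|\,E\Big]\le\frac{C\mu\sqrt m}{\gamma^2}\cdot\frac{m^2\log(T/\gamma)+x_E}{T}.
\tag{12}
$$

Taking $E$ to be the whole space gives the bound in expectation. Now let $E$ be the event that (1) fails. If it has positive probability, then (12) forces $x_E>x$. Thus $\mathbb P(E)\le e^{-x}$. ∎

### C.2 Proof of Theorem 2

We first find a time-varying game with $n_0=\mathcal O(\mu^2T\log T)$ players in which

$$
f:=\mathbb EF_T(\varepsilon)\ge8c\,\min\Big\{1,\frac1{T\varepsilon^3\log T}\Big\}
\tag{13}
$$

for some $c=c(\mu)>0$.

*Case 1: $\varepsilon\le2^{-8}T^{-1/3}$.* Take one target, independent uniform predictions, and $\Delta=\lfloor2^{-6}T^{1/3}\rfloor$. By Lemma 7(2), some fixed sequence of predictions gives $f\ge1/512$.

*Case 2: $2^{-8}T^{-1/3}<\varepsilon\le2^{-14}$.* Take $\Delta=\lfloor2^{-14}/\varepsilon\rfloor$. This satisfies (6), and $2^{-15}/\varepsilon\le\Delta\le2^{-14}/\varepsilon$. Lemma 8 gives

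$$
f\ge\frac{\Delta^3}{2\cdot10^5\mu^2T\log T}.
$$

So (13) holds in both cases.

Now form an $n$-player repeated game from $N:=\lfloor n/(2n_0)\rfloor$ disjoint copies of this game and one clock from Lemma 9. In each copy, replace the round index in the payoffs by the clock reading $\tau$. For large $T$, the clock has at most $n/2$ players. Give all remaining players two actions and constant payoffs. Since $n\ge T^5$, we have $N\ge T^3$ and $Nn_0\ge n/4$.

The clock evolves without reference to the other players. Conditional on its being correct, the copies are independent runs of the time-varying game. In each copy, the fraction of players with regret above $\varepsilon$ has mean $f$ and variance at most $f$. By Chebyshev's inequality, the average of these fractions is at least $f/2$, except with probability $4/(Nf)$. In that case, $F_T(\varepsilon)\ge f/8$ in the full game.

By (13), $f\ge8c/(T\log T)$. The total failure probability is therefore at most $T^{-2}+4/(Nf)\le1/T$ for large $T$. ∎

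### C.3 Proof of Corollary 1

Let $L:=\log\frac1{\delta\varepsilon}$. By Theorem 1 with $x=\log2$, we have $F_T(\varepsilon)=\mathcal O(\log T/(T\varepsilon^3))$ with probability at least $1/2$. This is at most $\delta$ once $T$ exceeds a large constant times $L/(\delta\varepsilon^3)$, which proves the upper bound on $T^*$.

For the lower bound, take $c'<\min\{1,c/3\}$ and $T=\lfloor c'/(\delta\varepsilon^3L)\rfloor$. For sufficiently small $\varepsilon$ and $\delta$, we have $T\ge\max\{T_0,3\}$, $\log T\le3L$ and $\delta<c$. Theorem 2 then gives a game in which $F_T(\varepsilon)>\delta$ with probability greater than $1/2$. Hence $T^*(\varepsilon,\delta)\ge T+1$.

For $p\le3$, the upper bound on the $\ell_p$ mean follows from Theorem 1, the monotonicity of power means and Jensen's inequality. For $p>3$, use $(R_T^i)^p\le(R_T^i)^3$ and Jensen's inequality. Finally, the $\ell_p$ mean is at least $\varepsilon F_T(\varepsilon)^{1/p}$. Theorem 2 gives the matching lower bound, with $\varepsilon=T^{-1/3}$ when $p\le3$ and with $\varepsilon=2^{-14}$ when $p>3$. ∎
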